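\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Consistency and Asymptotic Normality\\[3pt]
in Differentially Private Generalized $\beta$-models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The degrees of a weighted network can be published privately by adding discrete Laplace noise. Fan, Zhang and Yan (2020) proved that the $Z$-estimator computed from these noisy degrees in the generalized $\beta$-model is consistent and asymptotically normal. We give a short proof of both results under weaker conditions. We write down an approximate root of the estimating equations and maximize the log-likelihood over a cube around it. The optimality condition, used once summed over the nodes and once at a single node, shows that the maximizer is an exact root close to the centre. The proof needs no Newton iteration and no matrix inverse. Beyond calculus, it uses only Hoeffding's inequality and the classical central limit theorem.
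\end{abstract}

\section{Introduction}

Network data often record relationships that the individuals involved wish to keep confidential. Differential privacy [Dwork et al.\ (2006)] limits what a published statistic can reveal about any one relationship, usually by adding random noise. One then needs to know whether inference from the noisy statistic remains valid.

The basic model for degree data is the $\beta$-model, which has one parameter for each node. Chatterjee et al.\ (2011) showed that its maximum likelihood estimator (MLE) is uniformly consistent, and Yan and Xu (2013) obtained a central limit theorem. Hillar and Wibisono (2013) and Yan et al.\ (2015) treated weighted edges. For binary edges and noisy degrees, Karwa and Slavkovi\'c (2016) studied an estimator that first denoises the degrees, while Pan and Yan (2020) and Luo et al.\ (2021) inserted the noisy degrees directly into the moment equations. Fan, Zhang and Yan (2020) established the consistency and asymptotic normality of this direct estimator for edge weights in $\{0,\ldots,q-1\}$.

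The proof of Fan et al.\ (2020) has three substantial parts: the Newton--Kantorovich theorem, the entrywise approximation of the inverse Fisher information due to Yan and Xu (2012, 2013), and a covariance calculation for the error of that approximation. Other routes are known in related settings. Hillar et al.\ (2012) found the sharp bound for the $\ell_\infty$ norm of the inverse by solving an extremal problem over diagonally dominant matrices. Their bound controls the error of an estimator that is known to exist, and leaves existence and normality to separate arguments. Yan et al.\ (2022) combined a bound of this kind with Newton's method in the binary model. Nandy and Bhattacharya (2023) used a leave-one-out analysis for bounded parameters.

In this paper, we obtain existence, consistency and the linear expansion behind normality in a single argument with two short lemmas. The first says that an approximate root of the estimating equations has an exact root nearby. The second says that the vector with coordinates $\alpha_i+(d_i-Ed_i)/\Var(d_i)$ is an approximate root, where $d_i$ is the degree of node $i$ and $\alpha_i$ is its true parameter. Both lemmas are proved in full, and none of the results above is used.

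Several ingredients have precedents. The first lemma is close to Theorem 2.2 of Hillar et al.\ (2012), with a worse constant but with existence as part of the conclusion. Those authors also considered the quadratic form that we use, and observed that on its own it loses a factor $\sqrt n$. The simplification here is that this form gives the right $\ell_1$ bound, after which one equation gives the right $\ell_\infty$ bound. Both steps need only inequalities that hold at a constrained maximizer. Examining an extreme coordinate is the usual maximum principle, and appears in Simons and Yao (1999) for the Bradley--Terry model. Our approximate root is a diagonal version of the classical one-step approximation [van der Vaart (1998), Chapter 5]. For the Bradley--Terry model, Gao et al.\ (2021) proved an expansion with the same kind of leading term, and Han et al.\ (2026) controlled a surrogate MLE by comparing it with a linearized estimator at which the score is of second order.

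Section 2 describes the model and states the results. Section 3 is a brief summary, and Section 4 contains the proofs.

\section{Main Results}

\subsection{Notations}

For $x\in\R^n$, we write $\|x\|_1$, $\|x\|_2$ and $\|x\|_\infty$ for the usual norms. Throughout, $n\ge3$ and the integer $q\ge2$ is fixed. The letter $C$ denotes a positive constant that depends only on $q$ and may change from one occurrence to the next. Limits are taken as $n\to\infty$.

\subsection{Edge Differential Privacy}

Consider an undirected graph on $n$ nodes with no loops and with edge weights $a_{ij}=a_{ji}\in\{0,\ldots,q-1\}$. Its degrees are $d_i=\sum_{j\ne i}a_{ij}$. Given $\varepsilon_n>0$, the discrete Laplace mechanism publishes $\bar d_i=d_i+e_i$, where the $e_i$ are independent of each other and of the graph, and
\begin{equation}\label{noise}
P(e_i=z)=\frac{1-\lambda_n}{1+\lambda_n}\,\lambda_n^{|z|}\quad(z\in\mathbb Z),
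\qquad \lambda_n=\exp(-\varepsilon_n/2).
\end{equation}
Changing one edge weight by one unit changes the probability of any output by a factor of at most $\lambda_n^{-2}=\exp(\varepsilon_n)$. In this sense the mechanism is $\varepsilon_n$-edge differentially private [Karwa and Slavkovi\'c (2016)].

\subsection{Estimation}

Put
\[
\psi(t)=\log\sum_{k=0}^{q-1}e^{kt},\qquad p_k(t)=e^{kt-\psi(t)},\qquad
u(t)=\psi'(t)=\sum_{k=0}^{q-1}k\,p_k(t).
\]
In the generalized $\beta$-model, the weights $a_{ij}$, $i<j$, are independent and $P(a_{ij}=k)=p_k(\alpha_i+\alpha_j)$. The true parameter $\alpha$ may depend on $n$ and lies in
\[
D=\{\alpha\in\R^n:\ |\alpha_i+\alpha_j|\le Q_n\ \text{ for all } i<j\}.
\]
The $Z$-estimator $\hat\alpha$ is defined by $F(\hat\alpha)=0$, where
\begin{equation}\label{F}
F_i(\theta)=\bar d_i-\sum_{j\ne i}u(\theta_i+\theta_j),\qquad i=1,\ldots,n.
\end{equation}
The entries of the Fisher information are
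\[
v_{ij}=\Var(a_{ij})=u'(\alpha_i+\alpha_j)\quad(i\ne j),\qquad
v_{ii}=\Var(d_i)=\sum_{j\ne i}v_{ij}.
\]

\subsection{Consistency and Asymptotic Normality}

The leading term of $\hat\alpha-\alpha$ and the size of the remainder will be
\[
y_i=\frac{d_i-Ed_i}{v_{ii}}\qquad\text{and}\qquad
\rho_n=\Big(e^{3Q_n}+\frac{e^{Q_n}}{\varepsilon_n}\Big)\frac{\log n}{n}.
\]
We first state the consistency result, together with this expansion.

\begin{theorem}\label{th1}
Suppose that $\alpha\in D$ and $\rho_n\to0$. For all large $n$, with probability at least $1-3/n$, the estimator $\hat\alpha$ exists, is unique, and satisfies
\begin{align}
\|\hat\alpha-\alpha-y\|_\infty&\le C\rho_n,\label{expansion}\\
\|\hat\alpha-\alpha\|_\infty&\le Ce^{Q_n}\sqrt{\frac{\log n}{n}}+C\rho_n=o(1).\label{rate}
\end{align}
\end{theorem}

Normality follows as soon as the remainder is of smaller order than $n^{-1/2}$.

\begin{theorem}\label{th2}
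Suppose that $\alpha\in D$ and $\sqrt n\,\rho_n\to0$. Then, for every fixed $r\ge1$,
\begin{equation}\label{clt}
\big(v_{11}^{1/2}(\hat\alpha_1-\alpha_1),\ldots,v_{rr}^{1/2}(\hat\alpha_r-\alpha_r)\big)
\stackrel{d}{\longrightarrow}N_r(0,I_r).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $\alpha\in D$, $e^{Q_n}=o((n/\log n)^{1/12})$ and $\varepsilon_n\ge1$. Then $\hat\alpha$ exists with probability tending to one,
\[
\|\hat\alpha-\alpha\|_\infty=O_p\Big(e^{Q_n}\sqrt{\frac{\log n}{n}}\Big)=o_p(1),
\]
and \eqref{clt} holds for every fixed $r\ge1$.
\end{corollary}

\begin{remark}
Corollary \ref{cor} contains both main theorems of Fan et al.\ (2020). Their Theorem 2.1 has the same condition on $Q_n$, assumes $\varepsilon_n\ge c\sqrt{\log n}$ with $c\ge4$, and gives the rate $e^{3Q_n}\sqrt{\log n/n}$. Their Theorem 2.2 gives \eqref{clt} under the additional condition $e^{Q_n}=o(n^{1/18}/(\log n)^{1/9})$, which is not needed here. For binary edges without noise, the rate $e^{Q_n}\sqrt{\log n/n}$ is already known [Yan et al.\ (2022)].
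\end{remark}

\begin{remark}
The theorems allow $\varepsilon_n\to0$. In the simulations of Fan et al.\ (2020), $e^{Q_n}=n^{o(1)}$ and $\varepsilon_n$ is $2$, $n^{-1/4}\log n$ or $n^{-1/2}\log n$. Theorem \ref{th1} covers all three choices. Theorem \ref{th2} covers the first two, and the third is the one for which they report that the normal approximation is generally poor.
\end{remark}

\section{Summary and Future Study}

Consistency and asymptotic normality both follow from the expansion \eqref{expansion}, which is proved by checking that $\alpha+y$ nearly solves the estimating equations. The noise enters only through a bound on $\max_i|e_i|$, so the proof applies to any additive mechanism with a comparable tail bound, whether or not it is symmetric. We have used worst-case bounds on the edge variances to keep the argument short, and we do not claim that the conditions on $Q_n$ and $\varepsilon_n$ are optimal. It would be interesting to find an equally short proof for much sparser networks.

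\section{Appendix: Proofs}

We begin with two elementary estimates. First, $u'(t)$ and $u''(t)$ are the variance and the third central moment of the law $(p_k(t))$. Hence
\begin{equation}\label{ubounds}
q^{-2}e^{-|t|}\le u'(t)\le q^2,\qquad |u''(t)|\le q^3.
\end{equation}
For the lower bound, write $u'=\sum_{k<l}(k-l)^2p_kp_l$. The largest $p_k$ is at least $1/q$, and an adjacent one equals $e^{-|t|}p_k$.

Second, we have the identity $\sum_{i<j}(x_i+x_j)^2=(n-2)\|x\|_2^2+(\sum_ix_i)^2$. Since $\|x\|_1^2\le n\|x\|_2^2$ and $n\ge3$, it gives
\begin{equation}\label{pairs}
\tfrac13\|x\|_1^2\le\sum_{i<j}(x_i+x_j)^2\le2n\|x\|_2^2,\qquad x\in\R^n.
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

\noindent\textbf{Step 1.} An approximate root has an exact root nearby. This step is deterministic.

\begin{lemma}\label{lem1}
Let $\theta\in\R^n$ and $m>0$. Suppose that $u'(\theta_i+\theta_j+t)\ge m$ whenever $i\ne j$ and $|t|\le2$. If $B:=\|F(\theta)\|_\infty<mn/4$, then $F$ has a unique zero $\hat\alpha$ in $\R^n$, and
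\[
\|\hat\alpha-\theta\|_\infty\le\frac{4B}{mn}.
\]
\end{lemma}

\begin{proof}
The map $F$ is the gradient of
\[
\ell(z)=\sum_i\bar d_iz_i-\sum_{i<j}\psi(z_i+z_j).
\]
By \eqref{ubounds} and \eqref{pairs}, $\ell$ is strictly concave, so $F$ has at most one zero.

Let $x$ maximize $\ell(\theta+x)$ over the cube $[-1,1]^n$. Moving $x_i$ towards $0$ keeps $x$ in the cube, so $x_iF_i(\theta+x)\ge0$. Applying the mean value theorem to $u$ for each pair $\{i,j\}$, we get
\[
F_i(\theta+x)=F_i(\theta)-\sum_{j\ne i}w_{ij}(x_i+x_j),\qquad w_{ij}=w_{ji}\ge m.
\]
Therefore
\begin{equation}\label{key}
\sum_{j\ne i}w_{ij}\,x_i(x_i+x_j)\le B|x_i|,\qquad i=1,\ldots,n.
\end{equation}
Summing \eqref{key} over $i$ and using \eqref{pairs}, we obtain
\[
B\|x\|_1\ge\sum_{i<j}w_{ij}(x_i+x_j)^2\ge\frac m3\|x\|_1^2,
\]
so $\|x\|_1\le3B/m$. Now choose $i$ with $|x_i|=M:=\|x\|_\infty$. Then $x_i(x_i+x_j)\ge M(M-|x_j|)\ge0$ for every $j$, and \eqref{key} gives
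\[
BM\ge mM\sum_{j\ne i}(M-|x_j|)=mM\,(nM-\|x\|_1).
\]
Thus $nM\le B/m+\|x\|_1\le4B/m$, which is also true if $M=0$. In particular $M<1$. The maximizer is therefore interior to the cube, and $F(\theta+x)=0$.
\end{proof}

\noindent\textbf{Step 2.} The vector $\alpha+y$ is an approximate root. We use the inequality of Hoeffding (1963): if $S$ is a sum of independent variables taking values in intervals of lengths $L_k$, then $P(|S-ES|>t)\le2\exp(-2t^2/\sum_kL_k^2)$ for $t>0$.

\begin{lemma}\label{lem2}
If $\alpha\in D$, then with probability at least $1-3/n$,
\[
\|y\|_\infty\le Ce^{Q_n}\sqrt{\frac{\log n}{n}}
\qquad\text{and}\qquad
\|F(\alpha+y)\|_\infty\le C\Big(e^{2Q_n}+\frac1{\varepsilon_n}\Big)\log n.
\]
\end{lemma}

\begin{proof}
Put $s_i=\sum_{j\ne i}v_{ij}y_j$. Since $v_{ii}y_i=d_i-Ed_i$, Taylor's formula gives
\begin{equation}\label{taylor}
F_i(\alpha+y)=e_i+(d_i-Ed_i)-\sum_{j\ne i}v_{ij}(y_i+y_j)-h_i=e_i-s_i-h_i,
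\end{equation}
where $|h_i|\le2q^3n\|y\|_\infty^2$ by \eqref{ubounds}.

Each $y_i$ and each $s_i$ has the form
\[
\sum_jc_j(d_j-Ed_j)=\sum_{j<k}(c_j+c_k)(a_{jk}-Ea_{jk})
\]
for a nonrandom vector $c$. By Hoeffding's inequality and \eqref{pairs}, such a sum exceeds $2q\|c\|_2\sqrt{n\log n}$ in absolute value with probability at most $2n^{-4}$. By \eqref{ubounds}, $v_{jj}\ge(n-1)q^{-2}e^{-Q_n}$, and $v_{ij}\le q^2$ for $i\ne j$. For $y_i$, the only nonzero coefficient is $1/v_{ii}$, so $\|c\|_2\le Ce^{Q_n}/n$. For $s_i$, the nonzero coefficients are $v_{ij}/v_{jj}$, $j\ne i$, so $\|c\|_2\le Ce^{Q_n}/\sqrt n$. Hence, outside an event of probability at most $4n^{-3}\le1/n$,
\[
\|y\|_\infty\le Ce^{Q_n}\sqrt{\frac{\log n}{n}},\qquad
\|s\|_\infty\le Ce^{Q_n}\sqrt{\log n},\qquad
\|h\|_\infty\le Ce^{2Q_n}\log n.
\]
Finally, summing the geometric series in \eqref{noise} gives $P(|e_i|>t)\le2\lambda_n^t$ for $t\ge0$. So $\max_i|e_i|\le4\varepsilon_n^{-1}\log n$ outside an event of probability at most $2/n$. Inserting these bounds in \eqref{taylor} proves the lemma.
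\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Work on the event of Lemma \ref{lem2}. For large $n$ we have $\|y\|_\infty\le C\sqrt{\rho_n}\le1$. By \eqref{ubounds}, the condition on $u'$ in Lemma \ref{lem1} then holds with $\theta=\alpha+y$ and $m=q^{-2}e^{-Q_n-4}$. Moreover, for large $n$,
\[
\frac{4\|F(\alpha+y)\|_\infty}{mn}\le C\rho_n<1.
\]
Lemma \ref{lem1} now gives existence, uniqueness and \eqref{expansion}. Adding the bound on $\|y\|_\infty$ gives \eqref{rate}.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Since $v_{ii}\le q^2n$ and $\sqrt n\,\rho_n\to0$, the expansion \eqref{expansion} gives
\[
v_{ii}^{1/2}(\hat\alpha_i-\alpha_i)=\frac{d_i-Ed_i}{v_{ii}^{1/2}}+o_p(1),\qquad i=1,\ldots,r.
\]
Also $v_{ii}\ge(n-1)q^{-2}e^{-Q_n}\to\infty$, because $e^{Q_n}/n\le\rho_n$. Discard the edges among the first $r$ nodes and set $T_i=\sum_{j>r}(a_{ij}-Ea_{ij})$ for $i\le r$. Then $T_1,\ldots,T_r$ are independent, and
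\[
|d_i-Ed_i-T_i|\le rq,\qquad |v_{ii}-\Var(T_i)|\le rq^2.
\]
Each $T_i$ is a sum of independent centred variables bounded by $q$, and its variance tends to infinity. Lindeberg's central limit theorem therefore gives $T_i/\sqrt{\Var(T_i)}\stackrel{d}{\to}N(0,1)$. Independence and Slutsky's lemma yield \eqref{clt}. \qed

\subsection{Proof of Corollary \ref{cor}}

As $\varepsilon_n\ge1$, we have $\rho_n\le2e^{3Q_n}(\log n)/n$. The condition on $Q_n$ then gives
\[
\sqrt n\,\rho_n=o\big(n^{-1/4}(\log n)^{3/4}\big),\qquad
\frac{\rho_n}{e^{Q_n}\sqrt{\log n/n}}\le2e^{2Q_n}\sqrt{\frac{\log n}{n}}\to0.
\]
So both theorems apply, and the first term of \eqref{rate} dominates. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Chatterjee S., Diaconis P., Sly A., 2011. Random graphs with a given degree sequence. Ann. Appl. Probab. 21, 1400--1435.

Dwork C., McSherry F., Nissim K., Smith A., 2006. Calibrating noise to sensitivity in private data analysis. Theory of Cryptography Conference, 265--284.

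Fan Y., Zhang H., Yan T., 2020. Asymptotic theory for differentially private generalized $\beta$-models with parameters increasing. arXiv:2002.12733.

Gao C., Shen Y., Zhang A. Y., 2021. Uncertainty quantification in the Bradley--Terry--Luce model. arXiv:2110.03874.

Han R., Luo Y., Xu Y., 2026. Bradley--Terry model under general comparison graphs. arXiv:2610.06237.

Hillar C. J., Lin S., Wibisono A., 2012. Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.

Hillar C. J., Wibisono A., 2013. Maximum entropy distributions on graphs. arXiv:1301.3321.

Hoeffding W., 1963. Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13--30.

Karwa V., Slavkovi\'c A., 2016. Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. Ann. Stat. 44, 87--112.

Luo J., Wei H., Lei X., Guo J., 2021. Asymptotic in a class of network models with an increasing sub-Gamma degree sequence. arXiv:2111.01301.

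Nandy S., Bhattacharya B. B., 2023. Degree heterogeneity in higher-order networks: inference in the hypergraph $\beta$-model. arXiv:2307.02818.

Pan L., Yan T., 2020. Asymptotics in the $\beta$-model for networks with a differentially private degree sequence. Commun. Stat. Theory Methods 49.

Simons G., Yao Y.-C., 1999. Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. Ann. Stat. 27, 1041--1060.

van der Vaart A. W., 1998. Asymptotic Statistics. Cambridge University Press.

Yan T., Li Y., Xu J., Yang Y., Zhu J., 2022. Wilks' theorems in the $\beta$-model. arXiv:2211.10055.

Yan T., Xu J., 2012. Approximating the inverse of a balanced symmetric matrix with positive elements. arXiv:1202.1058.

Yan T., Xu J., 2013. A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. Biometrika 100, 519--524.

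Yan T., Zhao Y., Qin H., 2015. Asymptotic normality in the maximum entropy models on graphs with an increasing number of parameters. J. Multivariate Anal. 133, 61--76.

\endgroup
\end{document}
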